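# Competitive group testing on the complex model: information plus verification

Claude

*Autonomous unpublished manuscript*

**Abstract** We study group testing on an arbitrary family of $N$ complexes, each having at most $r$ items. The hidden set $D$ consists of an unknown number $d$ of positive complexes, none containing another. Let $v(D)$ be the number of tests needed to verify $D$ when it is given. We present an adaptive Las Vegas algorithm that identifies every $D$ in at most $18r\left(\log\binom Nd+v(D)\right)$ expected tests, and we show that the factor $r$ has the best possible order. For fixed $r$ and any positive prior $\mu$, a second version takes $\log(1/\mu(D))+O(v(D))$ expected tests. For fixed $r$, this determines up to a constant factor which cost profiles are attainable, and the Las Vegas complexity of every class of hypergraphs closed under deleting edges. Only tests are counted, and no bound on running time is claimed.

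**Keywords** Combinatorial search · Competitive group testing · Complex model · Hypergraph learning · Instance optimality

## 1 Introduction

In the *complex model* of group testing [20], we are given a finite set $V$ of items and a family $\mathcal C$ of $N\ge1$ nonempty subsets of $V$, called *complexes*. The family has *rank at most $r$* if every complex has at most $r$ items. A set $D\subseteq\mathcal C$ of $d$ *positive complexes* is hidden. A test on a *pool* $S\subseteq V$ is positive if $S$ contains a member of $D$, and negative otherwise. Tests can reveal only the minimal members of $D$, so we assume that $D$ is an antichain under inclusion. We write $\mathcal A$ for the set of all antichains in $\mathcal C$. The model describes experiments in which only certain combinations of substances react. It includes learning a hidden graph or hypergraph by edge-detecting queries, and learning a monotone DNF by membership queries.

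Group testing is called *competitive* when $d$ is unknown [7, 19]. Improving on [3], Chang, Fu and Shih [5] learned a graph with $n$ vertices and an unknown number $d$ of edges in $d\log n+10d+3n$ queries ($\log:=\log_2$). They pointed out that competitive group testing on the complex model was largely unexplored. For an arbitrary family of pairs, $d\log(N/d)+O(d)$ tests suffice when $d$ is known [14], and $d\log N+O(d+1)$ suffice when it is not [13]. For rank $r$, the algorithm of Chen and Hwang [6] takes $d\log N+O_r(d^r)$ tests. Angluin and Chen [2] gave a Monte Carlo algorithm with $2^{O(r)}d\,\mathrm{polylog}\,n$ queries for $r$-uniform hypergraphs. For non-uniform hypergraphs and $d\geq r$, the worst case lies between $\Omega((2d/r)^{r/2})$ and $O((3e)^r(rd)^{r/2+1.5}+rd\log n)$ [1, 2].

All these bounds describe the worst instance with $d$ positives, but instances with the same $d$ can differ greatly. Call a complex *negative* if it contains no member of $D$. Let $\theta(D)$ be the least number of negative pools such that each negative complex lies in one of them, and put
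$$v(D):=d+\theta(D).$$
This is exactly the number of tests needed to verify $D$ (see Sect. 2). For example, let $\mathcal C$ consist of all nonempty sets of at most $r$ items, where $r\ge2$. If $D$ is a star of pairs, then $\theta(D)\le2$. If $D$ is the edge set of $r$ disjoint $k$-cliques, then $\theta(D)\ge k^r$, which has order $d^{r/2}$.

A search therefore faces two obstacles. It must collect enough information to name $D$, and its tests must verify $D$. We ask whether these are the only obstacles, so that a single algorithm can pay about their sum on every instance. This is a form of instance optimality [8]. The general results known to us lose an unbounded factor. The bound for exact learning in terms of the extended teaching dimension [4, 12] is roughly a product of an information term and a verification term. When every subset of $V$ is a complex, $O(|V|\,v(D))$ tests suffice [10]. The usual analysis of greedy covering [15] loses a factor $\ln N$ on $\theta(D)$.

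In this paper an *algorithm* is adaptive and Las Vegas: it may use random bits, it stops with probability one, and its output is always correct. For an algorithm $A$ and a fixed hidden set $D$, let $T_A(D)$ be the expected number of tests. Unless a class $\mathcal G\subseteq\mathcal A$ is specified, $A$ must be correct on all of $\mathcal A$. Computation is not restricted.

We prove that every family of rank at most $r$ has an algorithm with
$$T_A(D)\le18r\left(\log\binom Nd+v(D)\right)\quad\text{for all }D\in\mathcal A\tag{1}$$
(Theorem 3.7). On some families every algorithm loses a factor $\Omega(r)$ against this benchmark (Theorem 2.1), so the optimal ratio is $\Theta(r)$. We also prove that for every positive probability distribution $\mu$ on $\mathcal A$ there is an algorithm with
$$T_A(D)\le\log\frac1{\mu(D)}+2r\,\theta(D)+2^{O(r)}d\quad\text{for all }D\in\mathcal A\tag{2}$$
(Theorem 3.8). Here the information term has coefficient one, as in Fredman's theorem on sorting [9]. We know of no earlier bound within a constant factor of the sum for arbitrary families, even of rank three.

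The main difficulty is that one newly found positive complex can spoil many of the pools we planned to test. Planning again wastes the tests already made, while keeping the plan forces us to handle the same positives many times. A single biased coin per plan balances the two losses. A coin of this kind appears in online facility location [16]. We also use alphabetic codes [11], greedy covering [15], and the Margulis–Russo formula [18]. Covers by negative pools are the independent covering families of [2]. One of our routines splits the items into blocks, in the spirit of the affine plane method used in [5] and the hierarchical splitting in [17].

## 2 Lower bound

We first show that information and verification cannot be paid for at a rate independent of the rank.

**Theorem 2.1** *Let $r\ge7$ and let $k$ be a positive multiple of $4$. There is a family of rank at most $r$ with $\log N\le(r+1)\log k$ such that, for every algorithm $A$, some hidden set $D$ satisfies*
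$$d\le rk^3,\qquad\theta(D)\le k^4,\qquad T_A(D)\ge\frac{rk^4}{640}.$$

The proof uses the basic lower bounds, which we state also for searches with a promise. A pool is *$K$-free* if it contains no member of $K$. A class $\mathcal G\subseteq\mathcal A$ is *monotone* if it is nonempty and contains all subsets of its members. For $K\in\mathcal G$, let $\kappa(K)$ be the least number of $K$-free pools that cover all complexes $X\notin K$ with $K\cup\{X\}\in\mathcal G$. Put $\kappa(\mathcal G):=\max_{K\in\mathcal G}\kappa(K)$.

**Lemma 2.2** *Let $A$ be an algorithm for a monotone class $\mathcal G$.*

(a) $\sum_{D\in\mathcal G}2^{-T_A(D)}\le1$.

(b) *Every run on $D$ makes at least $\kappa(D)$ tests.*

(c) *For each $X\in D$, every run on $D$ tests a pool that contains $X$ and no other member of $D$.*

(d) *If $\mathcal G=\mathcal A$, then every run on $D$ makes at least $v(D)$ tests.*

*Proof* Fixing the random bits gives a binary decision tree in which different hidden sets reach different leaves. Kraft's inequality and the convexity of $2^{-x}$ give (a).

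If $X\notin D$ and $D\cup\{X\}\in\mathcal G$, then only a negative pool containing $X$ distinguishes $D$ from $D\cup\{X\}$. This gives (b). Comparing $D$ with $D\setminus\{X\}$ gives (c).

For (d), suppose that a negative complex $X$ lies in no negative test. Add $X$ to $D$ and delete the members of $D$ that contain $X$. The result is another antichain with the same answers, a contradiction. Hence there are at least $\theta(D)$ negative tests, and by (c) at least $d$ positive ones. □

Conversely, $v(D)$ tests verify $D$: test the members of $D$ and the pools of an optimal cover. If $D'\in\mathcal A$ gives the same answers, then every member of either antichain contains a member of the other, so $D'=D$.

*Proof of Theorem 2.1* Let $L=\lfloor(r+1)/4\rfloor$, so that $L-1\ge r/10$. Take a rooted tree with all leaves at depth $L-1$ in which every internal node has $k^4$ children. Give each node $w$ its own $4k$ items, divided into four *groups* of size $k$. A *transversal* of $w$ consists of one item from each group and is indexed by an element of $[k]^4$. The children of $w$ correspond to its transversals.

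Let $P_w$ be the union of the transversals along the path from the root to $w$. The *complexes of $w$* are the sets $P_w\cup Y$, where $Y$ consists of three items from one group of $w$. Each has at most $4L-1\le r$ items. No complex contains another, because a complex has three items in a common group only at its own node. There are at most $2k^{4(L-1)}$ nodes, each with at most $k^3$ complexes, so $N\le k^{4L}\le k^{r+1}$.

A sequence $z=(z_0,\dots,z_{L-2})$ of elements of $[k]^4$ defines a path $w_0,\dots,w_{L-1}$ from the root to a leaf. Let $D_z$ consist of all complexes of these nodes. Then $|D_z|\le rk^3$.

For $y\in[k]^4$, form the pool consisting of all items of the nodes off the path, together with the transversals $z_i$ and $y$ of $w_i$ for each $i\le L-2$. It has at most two items in each group on the path, so it is negative. A negative complex belongs to a node that branches off the path through some transversal $y$, and it lies in the corresponding pool. Thus $\theta(D_z)\le k^4$.

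Now choose $z$ uniformly and fix the random bits of $A$. For $0\le i\le L-2$, say that a pool *passes* $w_i$ if it contains $P_{w_{i+1}}$ but no complex of $w_0,\dots,w_i$. Let $t_i$ be the index of the first test that passes $w_i$, and put $t_{-1}=1$. Passing a node implies passing its ancestors, so $t_{i-1}\le t_i$. All $t_i$ exist, by Lemma 2.2(c) applied to a complex of the leaf.

Condition on $z_0,\dots,z_{i-1}$. A pool that does not pass $w_i$ is positive exactly when it contains a complex of $w_0,\dots,w_i$, and the conditioning determines whether it does. Therefore, up to and including test $t_i$, the algorithm follows a fixed sequence of pools. In particular, $t_{i-1}$ is fixed.

A pool that passes $w_i$ contains $P_{w_i}$, so it has at most two items in each group of $w_i$. Hence a fixed pool passes $w_i$ for at most $16$ of the $k^4$ values of $z_i$. With probability at least $1/2$, none of the $k^4/32$ pools starting at index $t_{i-1}$ passes $w_i$. It follows that $\mathbb E(t_i-t_{i-1})\ge k^4/64$.

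Summing over $i$ and averaging over the random bits, we find a $z$ with $T_A(D_z)\ge(L-1)k^4/64\ge rk^4/640$. □

For fixed $r$ and $k\to\infty$, these instances have $d+\log\binom Nd=o(k^4)$. Thus the factor in (1) must be $\Omega(r)$ even if an additive constant depending on $r$ is allowed. The same holds for the coefficient of $\theta(D)$ in (2), whatever function of $r$ multiplies $d$.

## 3 Efficient identification of positive complexes

Throughout this section, $\mathcal G$ is a monotone class containing $D$, and $\mu$ is a probability distribution that is positive on all of $\mathcal G$. The case with no promise is $\mathcal G=\mathcal A$.

We begin with a routine that accounts for all the information cost. A *probe* of a pool $S$ either reports that $S$ is negative or returns a member of $D$ contained in $S$. The *charge* of a probe is $1$ in the first case and $2r+3$ in the second. We use the following theorem of Gilbert and Moore [11]: given positive probabilities $p_i$ on a finite ordered set of indices, an unknown index $i$ can be found with at most $\log(1/p_i)+2$ questions of the form "is $i\le j$?".

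**Lemma 3.1** *Probes can be implemented so that the outcome depends only on $S$ and $D$, and any sequence of probes takes at most $\log(1/\mu(D))$ tests more than its total charge.*

*Proof* Fix an order on $V$, and test $S$. If it is positive, list its items in order as $x_1,\dots,x_h$ and put $X=\emptyset$. Find the least $i\in\{0,\dots,h\}$ for which $X\cup\{x_1,\dots,x_i\}$ is positive. If $i=0$, return $X$. Otherwise add $x_i$ to $X$, put $h=i-1$, and repeat.

The returned set is positive. Deleting any one of its items leaves a subset of a pool that is negative by the minimality of some $i$. Hence it is a minimal positive set, that is, a member of $D$. In particular, there are at most $r+1$ searches for an index. The returned set depends only on $S$ and $D$.

In each search, let $p_i$ be the probability under $\mu$ that the index is $i$, conditional on all earlier answers. Discard the indices with $p_i=0$ and apply the Gilbert–Moore theorem. Each of its questions is one test. Finding the index $i$ multiplies the $\mu$-mass of the consistent hidden sets by $p_i$. This mass starts at $1$, never increases, and never falls below $\mu(D)$. So the terms $\log(1/p_i)$, over all searches in all probes, sum to at most $\log(1/\mu(D))$. The remaining cost of a positive probe is at most $1+2(r+1)$. □

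From now on we count only charges. The next two lemmas concern covers. Give the items of a set $S$ independent uniform labels in $(0,1)$, and let $W_p$ be the set of items with label less than $p$.

**Lemma 3.2** *Let $H$ be a family of $t\ge1$ subsets of $S$, each of size $s\geq 1$. Let $Z_p$ be the number of members of $H$ contained in $W_p$. Then*
$$\int_0^1p^{-s-1}\Pr(Z_p\ge2)\,dp\le t-1\qquad\text{and}\qquad\sum_{\ell\ge0}2^{\ell s}\Pr(Z_{2^{-\ell}}\ge2)\le2st.$$

*Proof* Put $F(p)=\Pr(Z_p\ge1)$. By the Margulis–Russo formula [18], $pF'(p)$ is the expected number of items $x\in W_p$ such that $W_p$ contains a member of $H$ and $W_p\setminus\{x\}$ does not. There are $s$ such items if $Z_p=1$, and at most $s-1$ if $Z_p\ge2$. Hence $pF'(p)\le sF(p)-\Pr(Z_p\ge2)$, or equivalently
$$\bigl(p^{-s}F(p)\bigr)'\le-p^{-s-1}\Pr(Z_p\ge2).$$
Since $p^{-s}F(p)\le t$ and $F(1)=1$, integration gives the first bound.

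The function $\Pr(Z_p\ge2)$ is nondecreasing, and for $\ell\ge1$ the integral of $p^{-s-1}$ over $[2^{-\ell},2^{1-\ell}]$ is at least $2^{\ell s}/(2s)$. So the sum is at most $1+2s(t-1)\le2st$. □

**Lemma 3.3** *Let $G$ be a family of $g\ge1$ subsets of $S$, each of size at least $s$. There are nonnegative weights on the $G$-free subsets of $S$, with total at most $2sg$, such that every $s$-subset of $S$ not in $G$ lies in sets of total weight at least $1$.*

*Proof* Choose an $s$-subset of each member of $G$. Let $H$ be the resulting family and let $t=|H|\le g$. Every $H$-free set is $G$-free.

Let $\tau$ be the largest $p\le1$ with $Z_p\le1$, and give each $W\subseteq S$ the weight $\mathbb E[\tau^{-s}\mathbf 1(W_\tau=W)]$. Since $\tau<p$ exactly when $Z_p\ge2$, Lemma 3.2 bounds the total weight by
$$\mathbb E\,\tau^{-s}=1+s\int_0^1p^{-s-1}\Pr(Z_p\ge2)\,dp\le1+s(t-1).$$

Fix any $s$-subset $X$ of $S$. Let $\tau_X$ be the largest $p\le1$ for which $W_p\cup X$ contains at most one member of $H$. Then $0<\tau_X\le\tau$, and $\tau_X$ depends only on the labels outside $X$. If $X\subseteq W_\tau$, then $\tau_X=\tau$. Consequently $X\subseteq W_\tau$ if and only if all labels in $X$ are less than $\tau_X$. The sets containing $X$ therefore have total weight
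$$\mathbb E[\tau_X^{-s}\,\tau_X^{s}]=1.$$

A set of positive weight contains at most one member of $H$, so those that contain one have total weight $t$. If $W$ contains $Y\in H$, replace $W$ by the $s$ sets $W\setminus\{x\}$, $x\in Y$, each with the weight of $W$. These sets are $H$-free and cover every $s$-subset of $W$ other than $Y$. Finally, give weight $1$ to each member of $H\setminus G$, which is itself $G$-free. The total is at most $1+s(t-1)+(s-1)t+t\le2sg$. □

We now turn to the search inside one pool. A complex is *settled* once it has been returned by a probe or lies in a pool whose probe was negative. A *clearing procedure* receives three inputs:

- an integer $s\le r$;
- a pool $S$ that contains no member of $D$ with fewer than $s$ items;
- a set $U$ of $s$-item complexes contained in $S$.

It first probes $S$, and stops if $S$ is negative. Otherwise it continues with probes of subsets of $S$ until all of $U$ is settled. It ignores the outcomes of probes made in other calls.

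Let $g$ be the number of distinct complexes returned during the call. These may include members of $D$ with more than $s$ items. The procedure has *type $(\alpha,\beta)$* if, whenever $S$ is positive,
$$\mathbb E(\text{charge})\le\alpha\,\mathbb Eg+\beta|U|.$$

Our first procedure, GREEDY, repeats the following step after its initial probe, as long as $U$ has an unsettled member. Among the subsets of $S$ that contain no complex returned in this call, it probes one that contains the most unsettled members of $U$.

**Lemma 3.4** *For every $\lambda\ge1$, GREEDY has type $(2r+4+2r\ln\lambda,\ 1/\lambda)$.*

*Proof* An unsettled member of $U$ is itself an allowed subset. So each negative probe settles a member of $U$, and each positive probe returns a new complex. Hence the procedure stops. Let $G$ be the set of returned complexes at the end, with $g=|G|\ge1$. The positive probes have total charge $(2r+3)g$.

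Every $G$-free subset of $S$ is allowed at every step. By Lemma 3.3, one of them contains at least a $1/(2sg)$ fraction of the unsettled members of $U\setminus G$. A negative pool contains no member of $G$, so each negative probe settles at least this fraction of them.

After $\lceil2sg\ln\lambda\rceil$ negative probes, at most $|U|/\lambda$ members of $U\setminus G$ remain unsettled. Each further negative probe settles at least one. Thus there are at most $2rg\ln\lambda+1+|U|/\lambda$ negative probes, and the bound follows since $g\ge1$. □

Our second procedure, SPLIT, removes the dependence on $|U|$ at the price of a larger constant. It gives each item of $S$ an independent random *address*, consisting of a uniform symbol from $[s]$ followed by an infinite sequence of fair bits.

A *bucket* of depth $\ell$ is a symbol followed by $\ell$ bits, and it holds the items whose addresses begin that way. A *cell* of depth $\ell$ is a set of $s$ buckets of that depth. Its *pool* $W$ consists of the items they hold. There is one cell of depth $0$, and its pool is $S$. The *children* of a cell are the $\binom{2s}s$ cells formed from the $2s$ one-bit extensions of its buckets.

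To *visit* a cell, probe its pool $W$. If this returns a complex $Y$ with exactly $s$ items, also probe $W\setminus\{x\}$ for each $x\in Y$. Call the cell *crowded* if $W$ contains two members of $D$, or a member with more than $s$ items. Since $D$ is an antichain, a visit determines whether the cell is crowded. SPLIT visits the cell of depth $0$ and all children of visited crowded cells. It visits each cell at most once.

**Lemma 3.5** *SPLIT is a clearing procedure of type $(30r^312^r,\ 0)$.*

*Proof* Every cell of positive depth is a child of some cell, whose pool contains its own. By induction, all crowded cells are visited. Almost surely, at a large enough depth each bucket holds at most one item, and then no cell is crowded. So the procedure stops.

An $s$-set in the pool of a cell also lies in the pool of one of its children. Hence each $s$-subset of $S$ lies in the pool $W$ of a visited cell that is not crowded. Either $W$ is negative, or the set is the returned complex $Y$, or it lies in a negative pool $W\setminus\{x\}$. Thus $U$ is settled, and all members of $D$ in $S$ with exactly $s$ items are returned. Let $t$ be their number, and write $g=t+g'$.

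There are $\binom{s2^\ell}s\le3^s2^{\ell s}$ cells of depth $\ell$, and the pool of each is distributed as $W_{2^{-\ell}}$. By Lemma 3.2, the expected number of cells whose pools contain two $s$-item members of $D$ is at most $2s3^st$.

Consider any other crowded cell, of depth $\ell$. Its pool $W$ contains a member of $D$ with more than $s$ items, and at most one member with $s$ items. The visit therefore returns a complex with more than $s$ items. Let $Y(W)$ be the first such complex. By Lemma 3.1, it depends only on $W$ and $D$. *Mark* the cell if $Y(W)$ meets all $s$ buckets of the cell and meets more than $s$ buckets of depth $\ell+1$.

Conditional on $W$, its items lie independently and uniformly in the buckets of the cell, and their next bits are independent and fair. The first $s$ items of $Y(W)$ occupy different buckets with probability $s!/s^s\ge3^{-s}$. Given this, with probability $1/2$ the next item of $Y(W)$ differs in its next bit from the one of these items that shares its bucket. So the cell is marked with conditional probability at least $3^{-s}/2$.

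A given complex marks at most one cell. Indeed, the depth must be the last one at which the complex meets at most $s$ buckets, and the cell must consist of the buckets it meets there. Hence at most $g'$ cells are marked. The expected number of crowded cells of this second kind is therefore at most $2\cdot3^s\,\mathbb Eg'$.

In all, the expected number of crowded cells is at most $2s3^s\,\mathbb Eg$. Each has at most $4^s$ children, and $g\ge1$, so the expected number of visits is at most $3s12^s\,\mathbb Eg$. A visit has charge at most $(r+1)(2r+3)\le10r^2$. □

We can now state the main algorithm (see Algorithm 1). It maintains the set $K\subseteq D$ of all complexes returned so far and works in stages $s=1,\dots,r$. In stage $s$, a *candidate* is an unsettled $s$-item complex $X$ with $K\cup\{X\}\in\mathcal G$. Every candidate is $K$-free, so the cover in Step 1 exists.

---

**Algorithm 1** IDENTIFY-COMPLEXES

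Put $K=\emptyset$. For $s=1,\dots,r$, repeat the following *round* while there is a candidate.

**Step 1** Choose $K$-free pools $S_1,\dots,S_n$, with $n$ minimum, such that every candidate lies in one of them. Partition the candidates into sets $U_1,\dots,U_n$, where the members of $U_i$ lie in $S_i$.

**Step 2** Put the pools in uniformly random order. Apply the clearing procedure to the triples $(s,S_i,U_i)$ in this order, until one positive pool has been cleared. Let $j$ be its position. If all pools are negative, put $j=n+1$.

**Step 3** With probability $j/(n+1)$, declare the round *final* and clear all remaining pools.

**Step 4** Add all returned complexes to $K$.

**Return** $K$ after stage $r$.

---

**Theorem 3.6** *With a clearing procedure of type $(\alpha,\beta)$, IDENTIFY-COMPLEXES identifies each $D\in\mathcal G$, and its expected number of tests is at most*
$$\log\frac1{\mu(D)}+2r\min\{\theta(D),\kappa(\mathcal G)\}+(2\alpha+2)d+2\beta N.$$

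*Proof* We first check correctness. Suppose that at the start of stage $s$, the set $K$ contains all members of $D$ with fewer than $s$ items. Then the $K$-free pools of Step 1 are valid inputs for the clearing procedure.

A final round settles every candidate, so each stage has at most one final round. Every other round enlarges $K$, so the stage ends. An $s$-item member $X$ of $D\setminus K$ is always a candidate, because $K\cup\{X\}\subseteq D$ and $\mathcal G$ is monotone. Hence all such members are in $K$ when the stage ends. By induction, the output is $D$.

Next we bound $n$. Let $d_s$ be the number of $s$-item members of $D$. A candidate contains no smaller member of $D$, so it either is negative or belongs to $D\setminus K$. The negative candidates are covered by $\theta(D)$ negative pools, which are $K$-free. Each of the others can serve as its own pool. Also $n\le\kappa(K)$ by definition. Thus every round of stage $s$ has
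$$n\le n_s:=\min\{\theta(D),\kappa(\mathcal G)\}+d_s.$$

Now condition on the history up to the end of Step 1 of a round, and let $h$ be the number of positive pools among $S_1,\dots,S_n$. The expected position of the first positive pool is $\mathbb Ej=(n+1)/(h+1)$, and this formula also holds for $h=0$. So the round is final with probability
$$q=\frac1{h+1}.$$

Each negative pool has charge $1$ when it is cleared. Step 2 clears $j-1$ of them, and Step 3, if it is carried out, clears at most $n-h$ more. Their expected total charge is at most
$$\mathbb E(j-1)+q(n-h)=2q(n-h)\le2n_sq.\tag{3}$$

Suppose that $h\ge1$. For a positive pool $S_i$, let $c_i$ be the expected charge of clearing it, and let $g_i$ be the expected number of distinct complexes returned. By Lemma 3.1 and the definition of a clearing procedure, the distribution of this call does not depend on the order or on the other calls.

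Each positive pool is the first positive one with probability $1/h$. It is therefore cleared with probability at most $1/h+q\le2/h$. The expected total charge of the positive pools is at most
$$\frac2h\sum_{S_i\text{ positive}}c_i\le\frac2h\sum_{S_i\text{ positive}}(\alpha g_i+\beta|U_i|).\tag{4}$$

Let $\Delta$ be the increase of $|K|$ in the round, and let $\Delta'$ be the number of candidates settled in it. Since the pools are $K$-free, all complexes returned in the first positive pool are new. That pool is uniformly distributed among the positive ones, so
$$\mathbb E\Delta\ge\frac1h\sum_{S_i\text{ positive}}g_i,\qquad\mathbb E\Delta'\ge\frac1h\sum_{S_i\text{ positive}}|U_i|.$$
Let $I$ indicate that the round is final. By (3) and (4), for every $h\ge0$ the conditional expected charge of the round is at most
$$\mathbb E\left(2n_sI+2\alpha\Delta+2\beta\Delta'\right).$$

There are at most $d+r$ rounds. The indicators $I$ sum to at most $1$ in each stage. Over the whole run, the values $\Delta$ sum to $d$ and the values $\Delta'$ sum to at most $N$. The total expected charge is therefore at most $2\sum_sn_s+2\alpha d+2\beta N$. Since $\sum_sd_s=d$, Lemma 3.1 completes the proof. □

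The two clearing procedures now give the main results.

**Theorem 3.7** *For every family of $N$ complexes of rank at most $r$, there is an algorithm $A$ such that every $D\in\mathcal A$ satisfies*
$$T_A(D)\le18r\left(\log\binom Nd+v(D)\right).$$

*Proof* Use GREEDY, with $\mathcal G=\mathcal A$ and with $\mu(D)$ proportional to $2^{-d-1}/\binom Nd$. These numbers sum to at most $1$, so
$$\log\frac1{\mu(D)}\le\log\binom Nd+d+1.$$
If $d=0$, no pool is positive, and the algorithm makes at most one test per stage. Since $v(\emptyset)=1$, the bound holds.

If $d\ge1$, apply Lemma 3.4 with $\lambda=N/d$. This value is used only in the analysis, so the algorithm need not know $d$. Theorem 3.6 gives
$$T_A(D)\le\log\binom Nd+2r\theta(D)+4rd\ln\frac Nd+(4r+13)d+1.$$
From $(N/d)^d\le\binom Nd$ we obtain $4d\ln(N/d)\le3\log\binom Nd$. Hence
$$T_A(D)\le(3r+1)\log\binom Nd+2r\theta(D)+(4r+13)d+1,$$
and the theorem follows because $v(D)\ge1$. □

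Put $c_r:=61r^312^r$.

**Theorem 3.8** *For every family of rank at most $r$ and every positive probability distribution $\mu$ on $\mathcal A$, there is an algorithm $A$ such that every $D\in\mathcal A$ satisfies*
$$T_A(D)\le\log\frac1{\mu(D)}+2r\,\theta(D)+c_rd\le\log\frac1{\mu(D)}+c_rv(D).$$

*Proof* Use SPLIT with $\mathcal G=\mathcal A$, and apply Lemma 3.5 and Theorem 3.6. □

For fixed $r$, this shows that conditions (a) and (d) of Lemma 2.2 are, up to a constant factor, the only restrictions on the cost of an algorithm.

**Corollary 3.9** *Let the family have rank at most $r$.*

(a) *If $t:\mathcal A\to\mathbb R$ satisfies $\sum_D2^{-t(D)}\le1$ and $t(D)\ge v(D)$ for all $D$, then some algorithm $A$ has $T_A(D)\le(c_r+1)t(D)$ for all $D$.*

(b) *For any algorithms $A_1,\dots,A_M$ with finite expected costs, some algorithm $A$ has*
$$T_A(D)\le\log M+(c_r+1)\min_iT_{A_i}(D)\quad\text{for all }D.$$

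(c) *Let $D$ be drawn from a positive distribution $\mu$ with entropy $H(\mu)$. The least average number of tests of a deterministic algorithm lies between $\max\{H(\mu),\mathbb Ev(D)\}$ and $H(\mu)+c_r\,\mathbb Ev(D)$.*

*Proof* For (a), apply Theorem 3.8 with $\mu(D)$ proportional to $2^{-t(D)}$. For (b), take $\mu(D)$ proportional to $M^{-1}\sum_i2^{-T_{A_i}(D)}$ and use Lemma 2.2(a) and (d). The lower bound in (c) follows from the same two statements. For the upper bound, average Theorem 3.8 over $\mu$ and fix random bits that do at least as well as the mean. □

We also obtain the complexity of every monotone class. Examples are the hypergraphs with at most a given number of edges, those with bounded degree, and those avoiding given subhypergraphs.

**Corollary 3.10** *Let $\mathcal G$ be a monotone class of rank at most $r$, and let $d^*$ be the largest size of a member of $\mathcal G$. Let $Q(\mathcal G)$ be the infimum of $\max_{D\in\mathcal G}T_A(D)$ over all algorithms for $\mathcal G$. Then*
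$$\max\{\log|\mathcal G|,\kappa(\mathcal G)\}\le Q(\mathcal G)\le\log|\mathcal G|+2r\,\kappa(\mathcal G)+c_rd^*.$$
*In particular, $Q(\mathcal G)=\Theta_r(\log|\mathcal G|+\kappa(\mathcal G))$.*

*Proof* The lower bound follows from Lemma 2.2(a) and (b). For the upper bound, apply Theorem 3.6 with SPLIT and the uniform distribution on $\mathcal G$. Finally, monotonicity gives $2^{d^*}\le|\mathcal G|$. □

## 4 Conclusion

For Las Vegas algorithms and complexes of bounded rank, the cost of searching is determined, up to a constant factor, by information and verification. This holds for every family of complexes, and without knowledge of the number of positives. The following table summarizes the bounds on the expected number of tests.

| Setting | Lower bound | IDENTIFY-COMPLEXES |
|---|---|---|
| Worst ratio to $\log\binom Nd+v(D)$ over families of rank at most $r$ | $\Omega(r)$ | $18r$ |
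| Average under a positive prior $\mu$ | $\max\{H(\mu),\mathbb Ev(D)\}$ | $H(\mu)+c_r\,\mathbb Ev(D)$ |
| Worst case in a monotone class $\mathcal G$ | $\max\{\log\lvert\mathcal G\rvert,\kappa(\mathcal G)\}$ | $(c_r+1)\log\lvert\mathcal G\rvert+2r\,\kappa(\mathcal G)$ |

If all complexes have the same size, the negative probes made by SPLIT on $V$ show that $\theta(D)=O_r(d+1)$. For hidden graphs, Theorem 3.8 then gives $\log\binom Nd+O(d+1)$ expected queries, which is within $O(d+1)$ of the lower bound in [5]. The full strength of the results is needed for complexes of different sizes, where $d$ does not determine the order of $\theta(D)$.

Two questions remain open. Our bounds for an individual hidden set use randomization, and we do not know whether a deterministic algorithm can achieve (1) with a factor depending only on $r$. We also do not know whether the coefficient $c_r$ of $d$ in Theorem 3.8 can be made polynomial in $r$.
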